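# QUADRATIC CONVERGENCE OF HOWARD'S ALGORITHM FOR ALMOST EVERY RIGHT-HAND SIDE, AND THE SIZE OF THE EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Howard's algorithm for the system $\min_{a\in\mathcal A}(B^ax-c^a)=\xi$ in $\mathbb R^N$, where $\mathcal A$ is compact, the data are continuous in $a$, and the matrices of all policies are monotone. In this setting the convergence is known to be global and superlinear. With no further assumption, we prove that it is quadratic for Lebesgue-almost every $\xi$, and we determine how large the sets of slower right-hand sides can be. For $0<\theta\le1$, the order is at least $1+\theta$ outside a set of zero $(N-1+\theta)$-dimensional Hausdorff measure. For $1\le j<N$, the error after $k$ iterations is at most $(C/k)^{2k/(j+1)}$ outside a set of dimension at most $N-j-1$, with $C$ independent of $k$. Examples show that all these dimensions and exponents are optimal. When $\xi$ has independent coordinates with bounded densities, we bound the constant of quadratic convergence explicitly, with high probability. The asymptotic rates also hold for max-min problems that satisfy a convexity condition, including games with separated controls.

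**Key words.** Howard's algorithm, policy iteration, quadratic convergence, Hausdorff dimension, convex functions, max-min problem

**AMS subject classifications.** 49M15, 65K10, 90C40, 26B25, 28A78

## 1. Introduction

This paper concerns the speed at which Howard's algorithm solves the problem

$$\text{find }x\in\mathbb R^N,\qquad F(x):=\min_{\alpha\in\mathcal A^N}\big(B(\alpha)x-c(\alpha)\big)=\xi. \tag{1.1}$$

Here $\mathcal A$ is a compact set of controls and the minimum is taken row by row. The monotone matrices $B(\alpha)$ and the vectors $c(\alpha)$ depend continuously on $\alpha$. Such systems arise in Markov decision problems and in monotone schemes for Hamilton–Jacobi–Bellman equations. The vector $\xi\in\mathbb R^N$ could be absorbed into $c$, but we keep it apart in order to study how the rate depends on it.

The algorithm, due to Bellman [5] and Howard [12], alternates a minimization over the controls with the solution of a linear system. Puterman and Brumelle [18] identified it with Newton's method and obtained rates under a regularity condition on the derivative. Santos and Rust [20] proved superlinear and, under additional hypotheses, quadratic convergence for discretized dynamic programs. The general result is that of Bokanowski, Maroso, and Zidani [6, Theorem 3.4]: compactness, continuity, and monotonicity imply that, from any initial policy, the iterates $x^k$ converge to the solution $x^*$ and

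$$q_k:=\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\longrightarrow0. \tag{1.2}$$

That theorem gives no rate in (1.2). The results known to us that give an order greater than one all require more structure. Examples are a strictly convex quadratic dependence on the control [6, Remark 3.5], a strongly convex regularization [14], and semialgebraic data [7]. For $N=1$, an inequality of Radzik [19] implies $\sum_kq_k<\infty$. Superlinear and quadratic convergence for certain differential equations are proved in [13, 16]. When $\mathcal A$ is finite the algorithm terminates, and the question becomes one of counting iterations; see [21, 22].

In the first part of the paper (sections 2 and 3), we keep exactly the assumptions of [6] and prove the following rates, from every initial policy (Theorem 3.5). The constants depend on the data and on $\xi$, and in the last line also on the sequence of policies.

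| Rate | Exceptional set of right-hand sides $\xi$ |
|---|---|
| $\Vert x^{k+1}-x^*\Vert\le C\Vert x^k-x^*\Vert^2$ | Lebesgue measure zero |
| $\Vert x^{k+1}-x^*\Vert\le C\Vert x^k-x^*\Vert^{1+\theta}$, for $0<\theta<1$ | $\mathcal H^{N-1+\theta}$-measure zero |
| $\sum_kq_k^{(j+1)/2}<\infty$ and $\Vert x^k-x^*\Vert\le(C/k)^{2k/(j+1)}$, for $1\le j\le N$ | dimension at most $N-j-1$ (empty if $j=N$) |

Thus, for almost every $\xi$, quadratic convergence needs neither smoothness nor convexity in the control. Outside a set of codimension at least two, the error is at most $(C/k)^k$, whatever $N$ is. The endpoint $j=N$ contains (1.2). We also give an explicit quadratic constant, valid with high probability, when $\xi$ has independent coordinates with bounded densities (Theorem 3.8).

The proofs reduce the problem to the local behavior of one convex function, and they owe much to known results on such functions. After this reduction, the first line of the table can also be deduced from Alexandrov's theorem on second derivatives, which is used in a similar spirit for generic optimization problems in [10]. The dimension in the second line is the one found by Buczolich and Seuret [9] for pointwise Hölder exponents of convex functions. The third line combines a packing argument with a quantitative form of a classical fact: the points where the subdifferential has dimension greater than $j$ form a set of dimension at most $N-j-1$ [2, 1].

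In the second part (section 4), we construct examples showing that no dimension and no exponent in the table can be improved.

In section 5 we turn to the max-min algorithms of [6], for which convergence was proved there without a rate. We obtain the same asymptotic rates under an additional convexity condition, which holds for games with separated controls. An example shows that without this condition the convergence can be only linear on an open set of right-hand sides.

## 2. Notations and preliminaries

Let $\mathbb I:=\{1,\dots,N\}$ and $\mathbf 1:=(1,\dots,1)^{\mathsf T}$, and let $(\mathsf e_i)$ be the canonical basis. We use the norm $\|x\|:=\sum_i|x_i|$ and the induced matrix norm. The Euclidean norm is $|x|$, and distances refer to it. The closed Euclidean ball is $U(x,r)$, and $\omega_n$ is the volume of the unit ball of $\mathbb R^n$, with $\omega_0=1$. Inequalities between vectors are componentwise.

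Let $\mathcal A$ be a nonempty compact metric space. For each $a\in\mathcal A$ we are given $B^a\in\mathbb R^{N\times N}$ and $c^a\in\mathbb R^N$. For a policy $\alpha\in\mathcal A^N$, the $i$th rows of $B(\alpha)$ and $c(\alpha)$ are those of $B^{\alpha_i}$ and $c^{\alpha_i}$. The assumptions of [6] are the following.

**(H1)** Every $B(\alpha)$ is monotone, that is, invertible with $B(\alpha)^{-1}\ge0$.

**(H2)** The maps $a\mapsto B^a$ and $a\mapsto c^a$ are continuous.

The constants

$$L:=\max_\alpha\|B(\alpha)\|,\qquad M:=\max_\alpha\|B(\alpha)^{-1}\|$$

are then finite. Since $|F_i(x)-F_i(y)|\le\max_a|[B^a(x-y)]_i|$ and each row has its own control, we have

$$\|F(x)-F(y)\|\le L\|x-y\|. \tag{2.1}$$

*Example 1.* In a discounted Markov decision problem, $B^a=I-\gamma P^a$ with $P^a$ stochastic and $0\le\gamma<1$. The vector $\xi$ is a reward that depends on the state only. In an implicit Euler step for a parabolic Bellman equation, as in [6, section 4.3], $\xi$ is the solution at the previous time.

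We call $\alpha$ a *minimizer at* $x$ if $B(\alpha)x-c(\alpha)=F(x)$. In that case we call $x^+:=B(\alpha)^{-1}(c(\alpha)+\xi)$ a *successor* of $x$.

**HOWARD'S ALGORITHM.** Choose $\alpha^0\in\mathcal A^N$. For $k\ge0$:

(i) solve $B(\alpha^k)x^k=c(\alpha^k)+\xi$;

(ii) take for $\alpha^{k+1}$ any minimizer at $x^k$.

A *run* is any sequence $(x^k)$ obtained in this way. A run that reaches the solution stays there, and we then use the convention $0/0=0$ in (1.2).

**THEOREM 2.1** ([6, Theorem 2.1]). *Under* (H1)–(H2), *problem* (1.1) *has a unique solution $x^*=x^*(\xi)$ for every $\xi$. Every run is nondecreasing and converges to $x^*$.*

We write $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. For a Radon measure $\mu$ on $\mathbb R^N$ and $s>0$, set

$$Z_s(\mu):=\Big\{y:\ \limsup_{r\to0}r^{-s}\mu(U(y,r))=\infty\Big\}.$$

The standard density theorem [15, Theorem 6.9] gives

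$$\mathcal H^s(Z_s(\mu))=0. \tag{2.2}$$

We also recall from [15] that Lipschitz maps send $\mathcal H^s$-null sets to $\mathcal H^s$-null sets, and that $\dim(T\times\mathbb R^n)=\dim T+n$ for nonempty $T$.

Let $\psi:\mathbb R^N\to\mathbb R$ be convex. For $p\in\partial\psi(x)$, the gap at $y$ between $\psi$ and its tangent at $x$ (the Bregman divergence) is

$$D_\psi(y;x,p):=\psi(y)-\psi(x)-p\cdot(y-x)\ge0.$$

Fix $y$ and $p^*\in\partial\psi(y)$. The function

$$W(h):=\psi(y+h)-\psi(y)-p^*\cdot h \tag{2.3}$$

is convex and nonnegative. If $p\in\partial\psi(y+h)$, then $p\cdot h\le\psi(y+2h)-\psi(y+h)$, and therefore

$$D_\psi(y;y+h,p)\le W(2h)-2W(h)\le W(2h). \tag{2.4}$$

In finite dimension, $W(h)$ differs by $o(|h|)$ from its directional derivative at $0$, which is positively homogeneous. Hence (2.4) also gives

$$D_\psi(y;y+h,p)=o(|h|)\quad\text{as }h\to0,\text{ uniformly in }p\in\partial\psi(y+h). \tag{2.5}$$

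**LEMMA 2.2.** *Assume* (H1)–(H2). *The function $\psi:=-\mathbf 1\cdot F$ is convex and Lipschitz. For every $x$ and every successor $x^+$ of $x$, there is $p\in\partial\psi(x)$ such that*

$$\|x^+-x^*\|\le M\,D_\psi(x^*;x,p).$$

*Proof.* The function $\psi$ is the maximum of the affine functions $z\mapsto-\mathbf 1\cdot(B(\alpha)z-c(\alpha))$, and it is Lipschitz by (2.1). Let $\alpha$ be the minimizer at $x$ that defines $x^+$. Its affine function touches $\psi$ at $x$, so $p:=-B(\alpha)^{\mathsf T}\mathbf 1\in\partial\psi(x)$. Since $F(x^*)=\xi$,

$$B(\alpha)(x^*-x^+)=B(\alpha)x^*-c(\alpha)-F(x^*).$$

The right-hand side is nonnegative, and the sum of its components is $D_\psi(x^*;x,p)$. It remains to apply $B(\alpha)^{-1}$. □

## 3. Rates of convergence

### 3.1. Convex functions outside small sets

In this subsection $\psi:\mathbb R^N\to\mathbb R$ is an arbitrary convex function. The first lemma is a form of the upper bound in [9], stated with Hausdorff measures. We include a proof.

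**LEMMA 3.1.** *Let $0<\theta\le1$. There is a set $X_\theta$ with $\mathcal H^{N-1+\theta}(X_\theta)=0$ such that, for every $y\notin X_\theta$, the function* (2.3) *satisfies $W(h)=O(|h|^{1+\theta})$ as $h\to0$.*

*Proof.* The distributional Laplacian $\nu:=\Delta\psi$ is a nonnegative Radon measure. Take $X_\theta:=Z_{N-1+\theta}(\nu)$, which is null by (2.2). By Jensen's formula for subharmonic functions, the mean of $W$ on the sphere $|h|=r$ equals

$$\frac1{N\omega_N}\int_0^rt^{1-N}\nu(U(y,t))\,dt. \tag{3.1}$$

(For smooth $\psi$ this follows from the divergence theorem, and the general case follows by mollification.) If $y\notin X_\theta$, then (3.1) is $O(r^{1+\theta})$, and so is the mean of $W$ on $U(0,r)$.

By convexity, $W(h)$ is at most the mean of $W$ on $U(h,|h|)$. Since $W\ge0$, this is at most $2^N$ times its mean on $U(0,2|h|)$. □

For $\varepsilon\ge0$, the $\varepsilon$-subdifferential of $\psi$ at $y$ is the nonempty closed convex set

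$$\partial_\varepsilon\psi(y):=\{p:\ \psi(z)\ge\psi(y)+p\cdot(z-y)-\varepsilon\ \text{ for all }z\}.$$

It increases with $\varepsilon$. A subgradient $p\in\partial\psi(x)$ belongs to it as soon as $D_\psi(y;x,p)\le\varepsilon$.

We call a set *$(j,\eta)$-flat* if all its points lie within distance $\eta$ of one affine subspace of dimension $j$. The proof of the next lemma uses the proximal map, as does the study of singular sets in [1], together with an estimate of Brøndsted–Rockafellar type [8].

**LEMMA 3.2.** *Let $j\in\mathbb I$. There is a set $Y_j$, with $\dim Y_j\le N-j-1$ if $j<N$ and $Y_N=\emptyset$, that has the following property. For every $y\notin Y_j$ there are $C,\tau>0$ such that $\partial_\varepsilon\psi(y)$ is $(j,C\varepsilon^\tau)$-flat for all $0<\varepsilon\le1$.*

*Proof.* The case $j=N$ is trivial, so let $j<N$. The proximal map $J:=(I+\partial\psi)^{-1}$ is single valued and $1$-Lipschitz on $\mathbb R^N$ [17]. Define $\mu(E):=\operatorname{vol}(J^{-1}(E))$. This is a Radon measure, because $\partial\psi$ is bounded on bounded sets. Set

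$$Y_j:=\bigcap_{0<\sigma\le1}Z_{N-j-1+\sigma}(\mu).$$

By (2.2), $\dim Y_j\le N-j-1$.

Let $r>0$, $K:=\partial_{r^2}\psi(y)$, $p\in K$, and $z:=J(y+p)$. Then $y+p-z\in\partial\psi(z)$, and hence

$$\psi(y)\ge\psi(z)+p\cdot(y-z)+|y-z|^2\ge\psi(y)-r^2+|y-z|^2.$$

Thus $|z-y|\le r$. Since $J$ is $1$-Lipschitz, it maps $y+K+U(0,r)$ into $U(y,2r)$. This proves

$$\operatorname{vol}(K+U(0,r))\le\mu(U(y,2r)). \tag{3.2}$$

Suppose that $K$ is not $(j,\eta)$-flat. We can then choose $v_0,\dots,v_{j+1}\in K$ successively, each at distance more than $\eta$ from the affine hull of the preceding ones. These points span a simplex in $K$ whose $(j+1)$-dimensional volume is at least $\eta^{j+1}/(j+1)!$. Adding a ball of radius $r$ in the orthogonal directions and using (3.2), we obtain

$$\frac{\omega_{N-j-1}}{(j+1)!}\,\eta^{j+1}r^{N-j-1}\le\mu(U(y,2r)). \tag{3.3}$$

If $y\notin Y_j$, there are $A,\sigma>0$ such that $\mu(U(y,2r))\le Ar^{N-j-1+\sigma}$ for $0<r\le1$. Inequality (3.3) then fails for $\eta=Cr^{\sigma/(j+1)}$, with a sufficiently large $C$ independent of $r$. The lemma follows with $\tau=\sigma/(2j+2)$. □

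The third lemma concerns sequences in which each point is separated from the convex hull of the later ones. Up to the order of the points, this is the convex separation studied in [3].

**LEMMA 3.3.** *Let $j\in\mathbb I$ and let $(p^k)$ be a bounded sequence in $\mathbb R^N$. Put $P_k:=\operatorname{conv}\{p^l:l\ge k\}$ and $d_k:=\operatorname{dist}(p^k,P_{k+1})$. If each $P_k$ is $(j,\eta_k)$-flat and $\sum_k\eta_k<\infty$, then $\sum_kd_k^{(j+1)/2}<\infty$.*

The approximating subspace may change with $k$. Appendix A contains the proof. We now combine the three lemmas.

**PROPOSITION 3.4.** *Let $x^k\to y$ and $p^k\in\partial\psi(x^k)$. Assume that, for some $C_0>0$,*

$$\|x^{k+1}-y\|\le C_0\,D_\psi(y;x^k,p^k)\qquad\text{for all }k\ge0. \tag{3.4}$$

*Set $q_k:=\|x^{k+1}-y\|/\|x^k-y\|$.*

(i) *If $y\notin X_\theta$, then $\|x^{k+1}-y\|=O(\|x^k-y\|^{1+\theta})$.*

(ii) *If $y\notin Y_j$, then $\sum_kq_k^{(j+1)/2}<\infty$.*

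*Proof.* Statement (i) follows from (3.4), (2.4), and Lemma 3.1.

For (ii), write $D_k:=D_\psi(y;x^k,p^k)$. If $x^k=y$ for some $k$, then (3.4) shows that the sequence is constant from that index on, and there is nothing to prove. Otherwise all $D_k$ are positive. By (2.5) and (3.4),

$$D_{k+1}=o(\|x^{k+1}-y\|)=o(D_k).$$

After dropping finitely many terms, we may assume that $D_0\le1$ and $D_{k+1}\le D_k/2$ for all $k$.

The sequence $(p^k)$ is bounded. Let $P_k$ and $d_k$ be as in Lemma 3.3. For $l\ge k$ we have $D_l\le2^{-k}$, so $P_k\subset\partial_{2^{-k}}\psi(y)$. By Lemma 3.2, $P_k$ is $(j,C2^{-\tau k})$-flat. Lemma 3.3 now gives $\sum_kd_k^{(j+1)/2}<\infty$.

It remains to compare $q_k$ with $d_k$. The tangent to $\psi$ at $x^l$ with slope $p^l$ is the function

$$z\mapsto\psi(y)-D_l+p^l\cdot(z-y).$$

At $z=x^k$, the tangent of index $k$ has the largest value. For $l>k$ this gives

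$$(p^k-p^l)\cdot(x^k-y)\ge D_k-D_l\ge\frac{D_k}2\ge\frac{\|x^{k+1}-y\|}{2C_0}.$$

The resulting lower bound persists when $p^l$ is replaced by any point of $P_{k+1}$. Since $|x^k-y|\le\|x^k-y\|$, the Cauchy–Schwarz inequality yields $q_k\le2C_0d_k$. □

### 3.2. The main result

**THEOREM 3.5.** *Assume* (H1)–(H2).

(i) *For every $\theta\in(0,1]$ there is a set $E_\theta\subset\mathbb R^N$ with $\mathcal H^{N-1+\theta}(E_\theta)=0$ and with the following property. For each $\xi\notin E_\theta$ there is a constant $C$ such that every run satisfies*

$$\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{1+\theta}\qquad\text{for all }k\ge0.$$

*In particular, Howard's algorithm converges globally and quadratically for Lebesgue-almost every $\xi$.*

(ii) *For every $j\in\mathbb I$ there is a set $S_j\subset\mathbb R^N$, with $\dim S_j\le N-j-1$ if $j<N$ and $S_N=\emptyset$, such that for $\xi\notin S_j$ every run satisfies*

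$$\Sigma:=\sum_{k\ge0}q_k^{(j+1)/2}<\infty,\qquad\|x^k-x^*\|\le\Big(\frac\Sigma k\Big)^{2k/(j+1)}\|x^0-x^*\|\quad(k\ge1).$$

*Proof.* Apply section 3.1 to $\psi=-\mathbf 1\cdot F$, which does not depend on $\xi$. Set $E_\theta:=F(X_\theta)$ and $S_j:=F(Y_j)$. These sets have the stated sizes because $F$ is Lipschitz.

If $\xi\notin E_\theta$, then $x^*\notin X_\theta$, since $F(x^*)=\xi$. Lemma 3.1 at $y=x^*$ gives $W(h)\le C|h|^{1+\theta}$ for small $h$. As $\psi$ is globally Lipschitz, this holds for all $h$ after increasing $C$. Lemma 2.2 and (2.4) then prove (i).

If $\xi\notin S_j$, then $x^*\notin Y_j$. By Theorem 2.1 and Lemma 2.2, every run satisfies the hypotheses of Proposition 3.4. Hence $\Sigma<\infty$. Finally, the arithmetic-geometric mean inequality gives $\prod_{l<k}q_l^{(j+1)/2}\le(\Sigma/k)^k$. □

*Remark 3.6 (families of problems).* Let $\zeta:\mathbb R^j\to\mathbb R^N$ be a Lipschitz family of right-hand sides, with $1\le j<N$. The set $S_j-\zeta(\mathbb R^j)$ is a Lipschitz image of $S_j\times\mathbb R^j$, so its dimension is at most $N-1$. For almost every shift $\xi$, statement (ii) therefore holds for all the right-hand sides $\xi+\zeta(t)$, $t\in\mathbb R^j$, at once. The exponent is then governed by the number of parameters rather than by $N$.

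*Remark 3.7 (nonmonotone matrices).* The sign of $B(\alpha)^{-1}$ entered the proof only through Theorem 2.1. Suppose that (H2) holds and that all $B(\alpha)$ are merely invertible. The limit of a convergent run solves (1.1), because $\xi-F(x^k)=B(\alpha^{k+1})(x^{k+1}-x^k)$. The rates of Theorem 3.5 thus hold for every convergent run, with $x^*$ its limit and with $C$ depending on that limit.

### 3.3. An explicit constant for random right-hand sides

Theorem 3.5 does not estimate its constants. We now do so for $\theta=1$, in the bounded-density model of smoothed analysis used in [4]. Only the $N$ numbers $\xi_i$ are random, and the data $B^a,c^a$ are fixed.

**THEOREM 3.8.** *Assume* (H1)–(H2). *Let $\xi_1,\dots,\xi_N$ be independent, with densities bounded by $\phi$, and let $0<\delta<1$. With probability at least $1-\delta$, every $x\in\mathbb R^N$ and every successor $x^+$ of $x$ satisfy*

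$$\|x^+-x^*\|\le\Lambda\|x-x^*\|^2,\qquad\Lambda:=\frac{8N\phi ML^2}{\delta}. \tag{3.5}$$

*On this event, for every run and every $\varepsilon\in(0,1)$, we have $\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$ as soon as*

$$k\ge\big\lceil LM\ln^+\!\big(2\Lambda\|x^0-x^*\|\big)\big\rceil+\big\lceil\log_2\log_2(2/\varepsilon)\big\rceil. \tag{3.6}$$

*Proof.* We use a convex function of the right-hand side. Put $V(\zeta):=\mathbf 1\cdot x^*(\zeta)$ and $f(\alpha):=B(\alpha)^{-\mathsf T}\mathbf 1\in[0,M]^N$. By (H1),

$$x^*(\zeta)\ge B(\alpha)^{-1}(c(\alpha)+\zeta)\qquad\text{for all }\alpha,$$

with equality when $\alpha$ is a minimizer at $x^*(\zeta)$. Thus $V(\zeta)=\max_\alpha f(\alpha)\cdot(c(\alpha)+\zeta)$ is convex.

Let $\alpha$ be a minimizer at $x$, with successor $x^+$, and put $h:=F(x)-\xi$. Then $x=x^*(\xi+h)$ and $f(\alpha)\in\partial V(\xi+h)$. Since $x^+\le x^*(\xi)$, inequality (2.4) gives

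$$\|x^+-x^*\|=V(\xi)-f(\alpha)\cdot(c(\alpha)+\xi)=D_V(\xi;\xi+h,f(\alpha))\le W(2h),$$

where $W$ is now formed from $V$ at the point $\xi$. Define the lower semicontinuous functions

$$\Gamma_i(\xi):=\sup_{r>0}\frac{V(\xi+r\mathsf e_i)+V(\xi-r\mathsf e_i)-2V(\xi)}{r^2}.$$

Since $W\ge0$, we have $W(\pm r\mathsf e_i)\le\Gamma_i(\xi)r^2$. The vector $2h$ is a convex combination of the vectors $\pm2\|h\|\mathsf e_i$. By the convexity of $W$ and (2.1),

$$\|x^+-x^*\|\le4L^2\max_i\Gamma_i(\xi)\,\|x-x^*\|^2. \tag{3.7}$$

Fix all coordinates of $\xi$ except the $i$th. On the resulting line, $V$ has slopes in $[0,M]$, so its second derivative is a measure $\nu$ of mass at most $M$. The numerator in $\Gamma_i$ equals $\int_0^r\nu([\xi_i-s,\xi_i+s])\,ds$. Hence

$$\Gamma_i(\xi)\le\sup_{s>0}\frac{\nu([\xi_i-s,\xi_i+s])}{2s}.$$

By the Hardy–Littlewood inequality on the line, the right-hand side exceeds $t$ on a set of length at most $2M/t$. Independence and a union bound give

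$$\mathbb P\Big(\max_i\Gamma_i(\xi)>t\Big)\le\frac{2N\phi M}t.$$

Taking $t=2N\phi M/\delta$ and using (3.7) proves (3.5).

Now consider a run. Put $R_k:=\|x^k-x^*\|$ and $g^k:=\xi-F(x^k)$, and let $\alpha^*$ be a minimizer at $x^*$. We have

$$B(\alpha^*)(x^*-x^k)\le g^k=B(\alpha^{k+1})(x^{k+1}-x^k).$$

Since $x^k\le x^{k+1}\le x^*$, it follows that $R_k\le M\|g^k\|\le LM(R_k-R_{k+1})$. Thus $R_k\le e^{-k/(LM)}R_0$. If $k_0$ denotes the first term on the right of (3.6), then $\Lambda R_{k_0}\le1/2$. Iterating (3.5) gives $R_{k_0+n}\le2^{1-2^n}R_{k_0}$, which proves the last statement. □

*Remark 3.9.* The factor $N\phi/\delta$ in (3.5) is optimal up to an absolute constant for $\delta\le1/2$. Take $F_i(x)=\min(x_i,2x_i)$, so that $L=2$ and $M=1$, and let $\xi$ be uniform on $[0,1/\phi]^N$. Then $x^*=\xi$, and $x=\xi-\xi_i\mathsf e_i$ has the successor $\xi-\frac12\xi_i\mathsf e_i$. A quadratic bound with constant $\Lambda'$ therefore fails whenever $0<\min_i\xi_i<1/(2\Lambda')$. This has probability at least $1-e^{-N\phi/(2\Lambda')}$, which is at most $\delta$ only if $\Lambda'\ge N\phi/(4\delta)$.

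## 4. Some examples

We now show that Theorem 3.5 is optimal. Each example is built in a dimension $n\le N$ and then completed by the equations $x_i=\xi_i$, $n<i\le N$. Every iterate solves these additional equations exactly.

### 4.1. Orders between one and two

**THEOREM 4.1.** *Let $N\ge1$.*

(i) *There are data satisfying* (H1)–(H2) *and a set of right-hand sides with nonempty interior, for each of which some run has $\liminf_k\|x^{k+1}-x^*\|/\|x^k-x^*\|^2>0$.*

(ii) *For every $\theta\in(0,1]$, there are data satisfying* (H1)–(H2) *and a set of right-hand sides of dimension $N-1+\theta$, for each of which some run has $\|x^{k+1}-x^*\|/\|x^k-x^*\|^{1+\theta}\to\infty$.*

*Proof.* It suffices to treat $N=1$. Let $\mathcal A=[-1,1]$, and let $g$ be integrable and almost everywhere positive on $\mathcal A$. Set

$$B^a:=1+\int_a^1g(t)\,dt,\qquad\Phi(x):=\int_{-1}^xB^t\,dt,\qquad c^a:=aB^a-\Phi(a).$$

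Assumptions (H1)–(H2) hold. The function $\Phi$ is strictly concave and bi-Lipschitz, and $x\mapsto B^ax-c^a$ is its tangent at $a$. Hence $F=\Phi$ on $[-1,1]$, and the only minimizer at $x\in[-1,1]$ is $a=x$.

Let $y\in[0,1]$ and $\xi=\Phi(y)$. For $a\in[-1,y)$, the solution of $B^ax-c^a=\xi$ satisfies $x>a$. By Taylor's formula it also satisfies

$$B^a(y-x)=\int_0^{y-a}t\,g(y-t)\,dt>0.$$

The run with $\alpha^0=-1$ therefore stays in $[-1,y)$. Its errors $R_k:=y-x^k$ satisfy

$$R_{k+1}\ge\frac1L\int_0^{R_k}t\,g(y-t)\,dt. \tag{4.1}$$

The choice $g\equiv1$ proves (i).

For (ii), put $s(n):=\max(0,\lfloor\theta n-\sqrt n\rfloor)$. The increments of this sequence are $0$ or $1$. So there is a set $\mathcal N$ of positive integers that has exactly $s(n)$ elements in $[1,n]$ for every $n$. Let

$$T:=\Big\{\sum_{n\in\mathcal N}\epsilon_n2^{-n}:\ \epsilon_n\in\{0,1\}\Big\}\subset[0,1].$$

This set is covered by $2^{s(n)}$ intervals of length $2^{-n}$. It is therefore Lebesgue-null, and $\dim T\le\theta$. If the digits $\epsilon_n$ are independent and uniform, the resulting measure gives mass at most $3\cdot2^{-s(n)}$ to any interval of length $2^{-n}$. The mass distribution principle then gives $\dim T=\theta$.

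The function $\gamma(r):=r^{\theta-1}\ln(4/r)$ is positive and decreasing on $(0,2]$. Take $g(t):=\gamma(\operatorname{dist}(t,T))$ for $t\notin T$. The points within $2^{-n}$ of $T$ form a set of length at most $3\cdot2^{s(n)-n}$. Thus

$$\int_{-1}^1g\le\sum_{n\ge0}3\cdot2^{s(n)-n}\gamma(2^{-n-1})\le6\sum_{n\ge0}(n+3)2^{s(n)-\theta n}<\infty.$$

If $y\in T$, then $g(y-t)\ge\gamma(R_k)$ for almost every $t\in(0,R_k)$. By (4.1),

$$R_{k+1}\ge\frac1{2L}R_k^{1+\theta}\ln(4/R_k).$$

Since $R_k\to0$ and $\dim\Phi(T)=\theta$, this proves (ii). □

### 4.2. Factorial rates

**THEOREM 4.2.** *Let $1\le j\le N$. There are data satisfying* (H1)–(H2) *and a linear subspace of right-hand sides of dimension $N-j$, for each of which some run satisfies*

$$q_k=k^{-2/(j+1)+o(1)},\qquad\|x^k-x^*\|=k^{-(2/(j+1)+o(1))k}.$$

Consequently, the exponents in Theorem 3.5(ii) cannot be improved outside any set of dimension less than $N-j$. For $j<N$, the same theorem applied with $j+1$ gives a subspace of dimension $N-j-1$ on which $\sum_kq_k^{(j+1)/2}$ diverges for some run. Hence the bound on $\dim S_j$ is attained.

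*Proof.* It suffices to treat $N=j$ and $\xi=0$. We first place points on a stack of paraboloids. For $l\ge1$ let

$$m_l:=\lceil\sqrt l\,\ln(l+2)\rceil,\qquad\sigma_l:=\sum_{n<l}m_n^{-2}.$$

The sequence $(\sigma_l)$ is bounded. Consider all pairs $(l,z)$ with $z\in\{0,1/m_l,\dots,1-1/m_l\}^{j-1}$, and list them as $(l_k,z^k)_{k\ge0}$ with $l_k$ nondecreasing. When $j=1$ there is one pair for each $l$. Define vectors of $\mathbb R^j$ by

$$p^k:=\eta\Big(z^k,\ \tfrac12|2\cdot\mathbf 1-z^k|^2+\sigma_{l_k}\Big),\qquad u^k:=(2\cdot\mathbf 1-z^k,\ 1).$$

Here $\eta\in(0,1]$ is fixed so that $\|p^k\|\le1/4$ for all $k$. Note that $p^k\ge0$ and $u^k\in[1,2]^j$. Put $\rho_k:=\eta/(6m_{l_k}^2)\le1/6$. For $n>k$,

$$(p^n-p^k)\cdot u^k=\eta\Big(\tfrac12|z^n-z^k|^2+\sigma_{l_n}-\sigma_{l_k}\Big)\ge3\rho_k. \tag{4.2}$$

Next set $t_0:=1$, $t_{k+1}:=\rho_kt_k$, and

$$y^k:=-t_ku^k,\qquad B^{(k)}:=I-\mathbf 1(p^k)^{\mathsf T},\qquad c^{(k)}:=B^{(k)}y^{k+1}.$$

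The control set $\mathcal A$ is the closure of the bounded set $\{(B^{(k)},c^{(k)}):k\ge0\}$, and $(B^a,c^a):=a$. Then (H2) holds. Each $B(\alpha)$ has the form $I-P$, where $P\ge0$ has row sums at most $1/4$. Thus (H1) holds as well. Moreover, $B^{(n)}u\in[1/2,2]^j$ for all $n$ and all $u\in[1,2]^j$.

We claim that, in every row, control $k$ is the only minimizer at $y^k$. The value of control $n$ at this point is

$$v^n:=B^{(n)}y^k-c^{(n)}=-t_kB^{(n)}u^k+t_{n+1}B^{(n)}u^{n+1}.$$

- For $n=k$, we have $v^k\le-t_kB^{(k)}u^k+2\rho_kt_k\mathbf 1\le-\frac16t_k\mathbf 1$.
- For $n=k-1$, we have $v^n=0$.
- For $n<k-1$, we have $t_{n+1}\ge6t_k$, and hence $v^n\ge t_k\mathbf 1$.
- For $n>k$, inequality (4.2) gives
$$v^n\ge-t_kB^{(n)}u^k\ge-t_kB^{(k)}u^k+3\rho_kt_k\mathbf 1\ge v^k+\rho_kt_k\mathbf 1.$$

The last margin does not depend on $n$, so it also holds for the limit points in $\mathcal A$. This proves the claim.

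Start with control $0$ in every row. By the claim, $x^k=y^{k+1}$ for all $k$, and hence $x^*=0$ by Theorem 2.1. It follows that $\rho_{k+1}/2\le q_k\le2\rho_{k+1}$.

Layer $l$ contains $m_l^{j-1}$ pairs, and $m_l=l^{1/2+o(1)}$. Therefore $k=l_k^{(j+1)/2+o(1)}$ and $\rho_k=k^{-2/(j+1)+o(1)}$. This is the first assertion. The second follows by summing $\ln q_k$. □

## 5. Max-min problems

### 5.1. Setting and rates

Let $\mathcal A$ and $\mathcal B$ be nonempty compact metric spaces. We consider the problem

$$\text{find }x\in\mathbb R^N,\qquad G(x):=\max_{b\in\mathcal B}F^b(x)=\xi,\qquad F^b(x):=\min_{a\in\mathcal A}(B^{a,b}x-c^{a,b}). \tag{5.1}$$

For $\alpha\in\mathcal A^N$ and $\beta\in\mathcal B^N$, we form $B(\alpha,\beta)$ and $F^\beta$ row by row, as in section 2. We make two assumptions.

**(H3)** The data are continuous in $(a,b)$, and every $B(\alpha,\beta)$ is monotone.

**(H4)** There is a convex function $\chi:\mathbb R^N\to\mathbb R$ such that $F_i^b+\chi$ is convex for all $i\in\mathbb I$ and $b\in\mathcal B$.

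Assumption (H3) is that of [6, Theorem 5.2], whereas (H4) is an additional restriction.

*Example 2.* Suppose that the controls are separated, that is, $B^{a,b}=\hat B^a+\check B^b$ and $c^{a,b}=\hat c^a+\check c^b$. Then (H4) holds with $\chi(x)=-\mathbf 1\cdot\min_a(\hat B^ax-\hat c^a)$. This covers games in which each state belongs to one player. Assumption (H4) also holds, with $\chi=\frac\lambda2|x|^2$, if all the functions $F_i^b$ have $\lambda$-Lipschitz gradients.

**ALGORITHM** (Ho-4 in [6]). Choose $\beta^0\in\mathcal B^N$. For $k\ge0$:

(i) find $x^k$ with $\|F^{\beta^k}(x^k)-\xi\|\le\eta_k$;

(ii) choose $\beta^{k+1}$ with $F^{\beta^{k+1}}(x^k)=G(x^k)$.

The exact version, $\eta_k\equiv0$, is Algorithm Ho-3 of [6]. If (H3) holds and $\sum_k\eta_k<\infty$, then (5.1) has a unique solution $x^*$ and $x^k\to x^*$ [6, Theorem 5.4].

**THEOREM 5.1.** *Assume* (H3)–(H4). *There are sets $E_\theta$, $0<\theta\le1$, and $S_j$, $j\in\mathbb I$, of the sizes stated in Theorem* 3.5, *such that every sequence generated by the algorithm with*

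$$\sum_k\eta_k<\infty,\qquad\eta_{k+1}\le\|G(x^k)-\xi\|^2$$

*has the following properties.*

(i) *If $\xi\notin E_\theta$, then $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^{1+\theta})$.*

(ii) *If $\xi\notin S_j$, then $\sum_kq_k^{(j+1)/2}<\infty$.*

*In particular, the convergence is superlinear for every $\xi$ and quadratic for almost every $\xi$.*

*Proof.* Let $M$ now denote $\max_{\alpha,\beta}\|B(\alpha,\beta)^{-1}\|$. Fix $\beta$, and let $\alpha$ and $\alpha'$ attain the minima that define $F^\beta(x)$ and $F^\beta(y)$. With $w:=F^\beta(x)-F^\beta(y)$ we have

$$B(\alpha,\beta)(x-y)\le w\le B(\alpha',\beta)(x-y).$$

By monotonicity, $B(\alpha',\beta)^{-1}w\le x-y\le B(\alpha,\beta)^{-1}w$. Hence

$$\|x-y\|\le2M\|F^\beta(x)-F^\beta(y)\|. \tag{5.2}$$

By (H4), the functions $\psi_i:=G_i+\chi=\max_b(F_i^b+\chi)$ are convex. Set $\psi(x):=\sum_i\psi_i(x)+|x|^2$.

Fix $k$, write $\beta:=\beta^{k+1}$, and choose $p^{k,i}\in\partial(F_i^{\beta_i}+\chi)(x^k)$. The function $F_i^{\beta_i}+\chi$ lies between this tangent and $\psi_i$, and all three agree at $x^k$. Therefore $p^{k,i}\in\partial\psi_i(x^k)$ and

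$$0\le G_i(x^*)-F_i^{\beta_i}(x^*)\le D_{\psi_i}(x^*;x^k,p^{k,i}).$$

Put $p^k:=\sum_ip^{k,i}+2x^k\in\partial\psi(x^k)$. Summing over $i$ gives

$$\|\xi-F^\beta(x^*)\|+|x^k-x^*|^2\le D_\psi(x^*;x^k,p^k).$$

Since $G$ is Lipschitz, $\eta_{k+1}\le C|x^k-x^*|^2$. Inequality (5.2) now yields

$$\|x^{k+1}-x^*\|\le2M\big(\eta_{k+1}+\|\xi-F^\beta(x^*)\|\big)\le C_0D_\psi(x^*;x^k,p^k),$$

with $C_0$ independent of $k$. Thus Proposition 3.4 applies, and the theorem follows with $E_\theta:=G(X_\theta)$ and $S_j:=G(Y_j)$. □

### 5.2. A game with linear convergence

Theorem 5.1 is false under (H3) alone. Take $N=1$, $\mathcal A=\{1/2,2\}$, $\mathcal B=[-1,1]$, and

$$B^{a,b}x-c^{a,b}=b+a(x-b).$$

Then $F^b(x)\le x$, with equality only for $b=x$. Hence $G(x)=x$ on $[-1,1]$, and step (ii) selects $\beta^{k+1}=x^k$ whenever $x^k$ lies in this interval.

For $\xi<b$, the solution of $F^b(x)=\xi$ is $(b+\xi)/2$. For every $\xi\in(-1,1)$ we have $x^*=\xi$, and the exact algorithm started from $\beta^0=1$ satisfies

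$$x^{k+1}-x^*=\tfrac12(x^k-x^*)>0\qquad\text{for all }k\ge0.$$

## Appendix A. Proof of Lemma 3.3

We first consider a bounded sequence $(z^k)$ in $\mathbb R^j$ and show that the numbers $\delta_k:=\operatorname{dist}(z^k,\operatorname{conv}\{z^l:l>k\})$ satisfy

$$\sum_k\delta_k^{(j+1)/2}<\infty. \tag{A.1}$$

We round the convex hull by adding a ball, a device familiar from the approximation of convex bodies by polytopes; compare [11].

Let $\rho>0$ bound the diameter of the sequence, so that $\delta_k\le\rho$. When $\delta_k>0$, there is a unit vector $u^k$ with $u^k\cdot(z^k-z^l)\ge\delta_k$ for all $l>k$. For these indices define the caps

$$\Omega_k:=\{v\in\mathbb R^j:\ |v-z^k|\le\rho,\ \ u^k\cdot(v-z^k)>\rho-\delta_k\}.$$

If $l>k$ and $|v-z^l|\le\rho$, then $u^k\cdot(v-z^k)\le\rho-\delta_k$. The caps are therefore disjoint, and they all lie in the ball of radius $2\rho$ about $z^0$.

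Up to a null set, $\Omega_k$ contains a cone of height $\delta_k$ whose base has radius $(2\rho\delta_k-\delta_k^2)^{1/2}\ge(\rho\delta_k)^{1/2}$. Comparing volumes, we get

$$\frac{\omega_{j-1}}j\,\rho^{(j-1)/2}\sum_k\delta_k^{(j+1)/2}\le\omega_j(2\rho)^j,$$

which proves (A.1).

Now let $(p^k)$ be as in the lemma. For $I\subset\mathbb I$ with $j$ elements, let $\pi_I$ be the corresponding coordinate projection, and put $\delta_k^I:=\operatorname{dist}(\pi_Ip^k,\pi_IP_{k+1})$. Each of the finitely many sequences $(\delta_k^I)_k$ satisfies (A.1).

Fix $k$. Let $E$ be the direction of a $j$-dimensional affine subspace that approximates $P_k$ within $\eta_k$. Let $O$ be an $N\times j$ matrix whose columns form an orthonormal basis of $E$, and put $A:=\binom Nj^{1/2}$. By the Cauchy–Binet formula, some submatrix $O_I$ formed by $j$ rows has $|\det O_I|\ge1/A$. Its singular values are at most $1$, so the smallest one is at least $1/A$. Thus $|v|\le A|\pi_Iv|$ for all $v\in E$.

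For $p\in P_{k+1}$, write $p^k-p=v+v'$ with $v\in E$ and $|v'|\le2\eta_k$. Then

$$|p^k-p|\le A|\pi_Iv|+2\eta_k\le A\big(|\pi_I(p^k-p)|+4\eta_k\big).$$

Taking the infimum over $p$ gives $d_k\le A(\max_I\delta_k^I+4\eta_k)$. Since $(j+1)/2\ge1$ and $\sum_k\eta_k<\infty$, the lemma follows. □
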